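# Fastest Distributed Consensus on Chain of Rhombus Networks: A Short Proof and the Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Jafarizadeh stated that averaging on a chain of rhombuses of orders $n_1,\dots,n_m$ is fastest when each edge of the $i$-th rhombus has weight $1/(n_i+1)$, and that the second largest eigenvalue modulus is then the largest root $\sigma$ of an explicit polynomial. This fails for some orders. We show that these weights are optimal if and only if $\max_i (n_i-1)/(n_i+1)\le\sigma$, and that they are then the only optimal symmetric weights. The proof compares two eigenvectors whose differences along the edges agree up to sign. It needs no stratification, semidefinite programming or induction on the weights. The same comparison shows that, under the same condition, the weights remain optimal when one end of the chain is joined by a bridge to an arbitrary connected network.**

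## I. INTRODUCTION

In distributed averaging, each node repeatedly replaces its value by a linear combination of its own value and those of its neighbors. Xiao and Boyd [2] showed that finding the fastest symmetric weights is a semidefinite program, whose objective is the Second Largest Eigenvalue Modulus (*SLEM*) of the weight matrix.

Closed forms are known for special topologies. Boyd, Diaconis, Sun and Xiao [3] gave a short proof that probability $1/2$ is optimal for symmetric Markov chains on a path. Fill and Kahn [4] treated monotone chains on a path with a log-concave stationary distribution. Jafarizadeh [1] studied Chain of Rhombus (CR) networks by block diagonalizing the weight matrix and solving the slackness conditions of the semidefinite program one edge class at a time. That technique has also been applied to branches of a general network [5] and to paths with nonuniform stationary distribution and their clique lifts [6].

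Here we give a direct proof of the result of [1]. The statement first has to be corrected: its weights produce the eigenvalues $(n_i-1)/(n_i+1)$, which can exceed the claimed SLEM, and do so for three entries of the table in [1]. We prove the statement for every choice of orders for which it is true, and disprove it for all the others. We do the same for the statement on CR branches, which [1] gives without a detailed proof.

The argument rests on one observation. Under the proposed weights, the new difference between two consecutive layers of the chain depends only on the two neighboring differences. Reversing every other difference therefore turns an eigenvector for $\sigma$ into one for $-\sigma$. No change of weights can improve both Rayleigh quotients.

The ingredients have precedents. Reversing alternate signs is the device of Forsythe and Straus [7] for optimal diagonal scaling, and Golub and Varah [8] studied the optimality criterion that two extreme vectors have entries of equal modulus. In [1] that criterion occurs as the dual constraint (12-b), and the recursions (17)–(18) there are counterparts of our difference equation. We apply these ideas directly on the original graph, which removes the rest of the machinery and exposes the missing hypothesis.

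Section II fixes notation and gives the comparison lemma. Section III states the results, Section IV proves them, and Section V concludes. Appendix A matches our polynomial with that of [1].

## II. PRELIMINARIES

### *A. Distributed Consensus*

A *weight matrix* on a graph is a real symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$ and $W_{uv}=0$ for distinct nonadjacent nodes $u,v$. The edge weights $W_{uv}$ may have either sign, and they determine the diagonal. For every vector $x$,

$$x^TWx=\|x\|^2-\sum_{\{u,v\}\in\mathcal E}W_{uv}\,\big(x(u)-x(v)\big)^2, \tag{1}$$

where $\mathcal E$ is the edge set. The SLEM of $W$ is

$$\mu(W)=\max\{\,|x^TWx| : x\perp\mathbf 1,\ \|x\|=1\,\}. \tag{2}$$

The iteration $x\mapsto Wx$ converges to the average from every initial vector exactly when $\mu(W)<1$. We call $W$ *optimal* if it minimizes $\mu$. A minimizer exists, since $\mu$ is continuous and tends to infinity with $\|W\|$.

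Beyond the spectral theorem we use only the Perron–Frobenius theorem [9, Ch. 8]: the spectral radius of an irreducible nonnegative matrix is an eigenvalue and has a positive eigenvector.

### *B. Comparison of Two Weight Matrices*

*Lemma 1.* Let $A$ and $W$ be weight matrices on the same graph. Let $x,y\perp\mathbf 1$, not both zero, satisfy $Ax=sx$ and $Ay=-sy$. Suppose that $|x(u)-x(v)|=|y(u)-y(v)|$ on every edge where $A$ and $W$ differ. Then $\mu(W)\ge s$.

*Proof.* By (1), $x^T(W-A)x=y^T(W-A)y$. Hence, by (2),

$$s\big(\|x\|^2+\|y\|^2\big)=x^TWx-y^TWy\le\mu(W)\big(\|x\|^2+\|y\|^2\big). \qquad\blacksquare \tag{3}$$

## III. MAIN RESULTS

### *A. Chain of Rhombus (CR) Network*

Let $m\ge1$ and let $n_1,\dots,n_m$ be positive integers. The CR network with these orders has layers $V_0,\dots,V_{2m}$ of sizes

$$(p_0,p_1,\dots,p_{2m})=(1,n_1,1,n_2,\dots,1,n_m,1).$$

Two nodes are adjacent exactly when they lie in consecutive layers. The $i$-th rhombus consists of $V_{2i-2}$, $V_{2i-1}$ and $V_{2i}$. Let $W^*$ be the weight matrix proposed in [1], in which each edge between $V_{k-1}$ and $V_k$ has weight

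$$w_k=\frac1{p_{k-1}+p_k},\qquad\text{that is,}\qquad w_{2i-1}=w_{2i}=\frac1{n_i+1}. \tag{4}$$

Define $P_0=1$, $P_1=s$ and $P_{k+1}=sP_k-b_kP_{k-1}$ for $1\le k<2m$, where

$$b_{2i-1}=\frac1{(n_i+1)^2},\qquad b_{2i}=\frac{n_in_{i+1}}{(n_i+1)(n_{i+1}+1)}. \tag{5}$$

The roots of $P_{2m}$ are real, as we shall see. Put

$$\sigma=\text{the largest root of }P_{2m},\qquad \tau=\max_i\frac{n_i-1}{n_i+1}.$$

The claim of [1] is that, for $m\ge2$, the matrix $W^*$ is optimal with SLEM $\sigma$. The correct statement is the following.

*Theorem 1.* For every CR network:

(a) $\mu(W^*)=\max\{\sigma,\tau\}<1$.

(b) Every weight matrix $W$ has $\mu(W)\ge\sigma$, and equality forces $W=W^*$.

(c) $W^*$ is optimal if and only if $\tau\le\sigma$. In that case it is the unique optimal weight matrix and its SLEM is $\sigma$.

*Corollary 1.* Suppose that $m\ge2$ and that some rhombus of the largest order $n$ is next to a rhombus of order at least $n/3$. Then $\tau\le\sigma$. This covers all chains of two or more equal rhombuses.

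*Example 1.* For the orders $(1,50,1)$ we have $\sigma<0.89<49/51=\tau$. Thus $W^*$ is not optimal and its SLEM is not $\sigma$.

Table 1 compares $\tau$ with some of the values of $\sigma$ reported as the SLEM in [1].

| Orders | $\sigma$ | $\tau$ | $W^*$ optimal? |
|---|---|---|---|
| $(2,2)$ | 0.8047 | 0.3333 | yes |
| $(2,10)$ | 0.8510 | 0.8182 | yes |
| $(2,20)$ | 0.8648 | 0.9048 | no |
| $(1,1,1)$ | 0.9010 | 0 | yes |
| $(1,3,1)$ | 0.8797 | 0.5000 | yes |
| $(1,50,1)$ | 0.8669 | 0.9608 | no |
| $(2,50,2)$ | 0.8829 | 0.9608 | no |

Table 1. The SLEM of $W^*$ is the larger of $\sigma$ and $\tau$.

The table also limits the numerical observation in [1] that enlarging an inner rhombus speeds up convergence. With the weights (4), the chain $(1,3,1)$ is faster than the path $(1,1,1)$, but $(1,50,1)$ is slower. The gap in the proof of [1] is its identity (22), which is used to discard the eigenvalues $(n_i-1)/(n_i+1)$ but holds only when $n_i=n_{i+1}$.

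### *B. Chain of Rhombus (CR) Branch*

Join the end node in $V_{2m}$ by a bridge to a node $u$ of an arbitrary connected graph $H$, disjoint from the chain. Let $\mu_{\rm opt}$ be the optimal SLEM of the whole network, while $\sigma$ and $\tau$ still refer to the chain alone. Given a weight matrix $W$ on the whole network, let $W(t)$ have the weights (4) on the chain, the weight $t$ on the bridge, and the weights of $W$ on the edges of $H$.

*Theorem 2.* For every weight matrix $W$ we have $\mu(W)\ge\sigma$, and there is a real $t$ such that

$$\mu(W(t))\le\max\{\mu(W),\tau\}.$$

Some optimal weight matrix has the weights (4) on the chain if and only if $\tau\le\mu_{\rm opt}$. In particular, this holds for every $H$ when $\tau\le\sigma$.

A condition is needed here too. The network of Example 1 is the chain $(1,50)$ bridged to a single edge, and by Theorem 1 it has $\mu_{\rm opt}<49/51=\tau$.

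## IV. PROOFS OF MAIN RESULTS

### *A. Spectrum of $W^*$*

A nonzero vector supported on $V_{2i-1}$ with zero sum is an eigenvector of $W^*$, with eigenvalue

$$1-\frac2{n_i+1}=\frac{n_i-1}{n_i+1}\in[0,\tau]. \tag{6}$$

If $n_i=1$ there is no such vector, but then (6) is zero and does not affect $\tau$. The orthogonal complement of these vectors and $\mathbf 1$ is an invariant subspace $U$. It consists of the vectors that have zero sum and are constant on each layer.

For $x\in U$, write $x_k$ for its value on $V_k$ and $d_k=d_k(x)=x_k-x_{k-1}$. The map $x\mapsto d(x)=(d_1,\dots,d_{2m})$ is a linear bijection from $U$ to $\mathbf R^{2m}$. Omitting terms that refer to nonexistent layers, we have

$$(W^*x)_k=x_k+p_{k+1}w_{k+1}d_{k+1}-p_{k-1}w_kd_k .$$

Subtract the same equation for $k-1$. The coefficient of $d_k$ is $1-(p_{k-1}+p_k)w_k$, which is zero by (4). Therefore

$$d_k(W^*x)=p_{k-2}w_{k-1}\,d_{k-1}+p_{k+1}w_{k+1}\,d_{k+1},\qquad 1\le k\le 2m. \tag{7}$$

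So $W^*$ acts on $U$ as a tridiagonal matrix $T$ with zero diagonal and positive entries next to the diagonal. Since $T_{k,k+1}T_{k+1,k}=p_{k+1}w_{k+1}p_{k-1}w_k=b_k$, the characteristic polynomial of $T$ is $P_{2m}$. Its roots are real because $W^*$ is symmetric. By Perron–Frobenius they lie in $[-\sigma,\sigma]$, and $T$ has a positive eigenvector $d$ for $\sigma$.

Let $S=\operatorname{diag}\big((-1)^k\big)$. The zero diagonal gives $TS=-ST$, so $Sd$ is an eigenvector for $-\sigma$. Let $x,y\in U$ have the differences $d$ and $Sd$. Then

$$W^*x=\sigma x,\qquad W^*y=-\sigma y,\qquad d_k(y)=(-1)^kd_k(x)\ne0 . \tag{8}$$

### *B. Proof of Theorem 1*

(a) By (6) and (8), the eigenvalues of $W^*$ on $\mathbf 1^\perp$ lie between $-\sigma$ and $\max\{\sigma,\tau\}$, and the upper value is attained. Clearly $\tau<1$. Applying (1) to $x$ gives $\sigma<1$, since the weights (4) are positive.

(b) By (8), Lemma 1 applies with $A=W^*$ and gives $\mu(W)\ge\sigma$.

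If $\mu(W)=\sigma$, then (3) is an equality. So $x$ and $y$ attain the extreme Rayleigh quotients $\pm\sigma$ of $W$ on $\mathbf 1^\perp$, and hence $(W-W^*)x=(W-W^*)y=0$. Take a node of an odd layer $V_k$, and let $\alpha,\beta$ be the entries of $W-W^*$ on its edges to $V_{k-1}$ and $V_{k+1}$. At this node the two equations read

$$-\alpha d_k+\beta d_{k+1}=0,\qquad \alpha d_k+\beta d_{k+1}=0 .$$

Thus $\alpha=\beta=0$. Every edge meets an odd layer, so $W=W^*$.

(c) If $\tau\le\sigma$, the assertion follows from (a) and (b). If $\tau>\sigma$, multiply all edge weights by $1+\varepsilon$. An eigenvalue $\lambda$ becomes $\lambda-\varepsilon(1-\lambda)$, so the spectrum on $\mathbf 1^\perp$ moves into

$$[-\sigma-\varepsilon(1+\sigma),\ \tau-\varepsilon(1-\tau)].$$

For small $\varepsilon>0$ this interval lies inside $(-\tau,\tau)$, so $W^*$ is not optimal. $\blacksquare$

### *C. Proofs of Corollary 1 and Example 1*

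The symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{b_k}$ also has characteristic polynomial $P_{2m}$. Its spectral norm is therefore $\sigma$, and $\sigma^2\ge b_k$ for every $k$. Under the hypothesis of Corollary 1, (5) gives

$$\sigma^2\ge\frac n{n+1}\cdot\frac n{n+3}>\frac{(n-1)^2}{(n+1)^2}=\tau^2,$$

because $n^2(n+1)-(n-1)^2(n+3)=5n-3>0$.

In Example 1, $(b_1,\dots,b_5)=\big(\tfrac14,\tfrac{25}{51},\tfrac1{51^2},\tfrac{25}{51},\tfrac14\big)$. Deleting the two entries $\sqrt{b_3}$ leaves two $3\times3$ blocks, each of norm $\sqrt{b_1+b_2}$. By the triangle inequality,

$$\sigma\le\sqrt{\tfrac14+\tfrac{25}{51}}+\tfrac1{51}<0.89. \qquad\blacksquare$$

### *D. Proof of Theorem 2*

The vectors giving (6) are still eigenvectors of $W(t)$. Hence $W(t)$ preserves the space $U'$ of zero-sum vectors on the whole network that are constant on each of $V_0,\dots,V_{2m}$. Let $\lambda_+(t)$ and $\lambda_-(t)$ be its largest and smallest eigenvalues on $U'$.

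We have $W(t)=W(0)-t\,aa^T$, where $a\in U'$ is the difference of the unit vectors at the two ends of the bridge. As $t\to+\infty$, $\lambda_-\to-\infty$ while $\lambda_+\le\lambda_+(0)$. As $t\to-\infty$, $\lambda_+\to+\infty$ while $\lambda_-\ge\lambda_-(0)$. By continuity we can fix $t$ with $\lambda_+(t)=-\lambda_-(t)=:s$, and then $\mu(W(t))=\max\{s,\tau\}$. We show that $\sigma\le s\le\mu(W)$.

Extend the vectors in (8) by zero on $H$. They lie in $U'$, and

$$x^TW(t)x=\sigma\|x\|^2-t\,x_{2m}^2,\qquad y^TW(t)y=-\sigma\|y\|^2-t\,y_{2m}^2 .$$

The first identity gives $s\ge\sigma$ when $t\le0$, and the second does so when $t\ge0$.

Now let $f,g\in U'$ be eigenvectors of $W(t)$ for $s$ and $-s$. Regard $\{u\}$ as a further layer, with $p_{2m+1}=1$ and $w_{2m+1}=t$, and extend $d(\cdot)$ and $S$ to the index $2m+1$. Equation (7) holds for $W(t)$ by the same calculation. Consequently $d(f)$ and $Sd(g)$ both solve

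$$sz_k=p_{k-2}w_{k-1}z_{k-1}+p_{k+1}w_{k+1}z_{k+1},\qquad 1\le k\le2m,$$

where the first term on the right is absent for $k=1$. The solutions $z\in\mathbf R^{2m+1}$ form a space of dimension at most one:

- If $t\ne0$, then $z_1$ determines $z$.
- If $t=0$, then $W(0)$ fixes the indicator vector of the chain minus its mean, so $s\ge1>\sigma$. The system reads $(sI-T)(z_1,\dots,z_{2m})^T=0$, and only $z_{2m+1}$ can be nonzero.

Hence $\alpha\,d(f)=\beta\,Sd(g)$ for some $(\alpha,\beta)\ne(0,0)$. The vectors $\alpha f$ and $\beta g$ have equal absolute differences on the chain and on the bridge, and these are the only edges where $W$ and $W(t)$ can differ. Lemma 1 gives $s\le\mu(W)$, which proves the first sentence of the theorem.

If $\tau\le\mu_{\rm opt}$, take $W$ optimal, and then $W(t)$ is optimal too. Conversely, by (6), every weight matrix with the weights (4) on the chain has SLEM at least $\tau$. The last assertion follows from $\mu_{\rm opt}\ge\sigma$. $\blacksquare$

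## V. CONCLUSION

The weights $1/(n_i+1)$ are optimal on a CR network exactly when $\tau\le\sigma$. On a CR branch attached at one end they are optimal exactly when $\tau\le\mu_{\rm opt}$. Both facts follow from the difference equation (7) and the comparison (3). For a CR network with $\tau>\sigma$, Theorem 1 places the optimal SLEM strictly between $\sigma$ and $\tau$. We have not determined the optimal weights in that range.

## APPENDIX A

(Agreement with the polynomial of [1])

This appendix is needed only to compare notation. For $m\ge2$, put $q_{2i-1}=q_{2i}=n_i+1$ and $c_{2i-1}=1$ for $i\le m$, put $c_{2i}=\sqrt{n_in_{i+1}}$ for $i<m$, and put $c_0=c_{2m}=1$. The polynomials $f_k$ in equations (28), (29) and (31) of [1] obey

$$c_kf_{k+1}=q_ksf_k-c_{k-1}f_{k-1},\qquad f_0=0,\quad f_1=1 .$$

If this recursion is continued to $k=2m$, the equation (32) of [1] for the SLEM becomes $f_{2m+1}=0$. Since $b_k=c_k^2/(q_kq_{k+1})$, induction gives

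$$f_{k+1}=\frac{q_1\cdots q_k}{c_1\cdots c_k}\,P_k .$$

Thus that equation and $P_{2m}=0$ have the same roots.
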